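\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Does the spectral signature determine the object? Uniqueness among generic analytic convex conductors in metal detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Metal objects are commonly classified by their magnetic polarizability tensor (MPT) as a function of frequency. This spectral signature consists of six functions of one variable, whereas a shape is a function of two, and it is not clear that it can identify an object even in principle. We prove that, for a generic homogeneous object with a real-analytic, strictly convex boundary, the exact signature on any frequency band determines the shape, size, orientation, conductivity and permeability. Uniqueness holds up to translation and point inversion, which no MPT can detect. It holds among all homogeneous, analytic, strictly convex objects that satisfy two generic non-degeneracy conditions, and no symmetry is assumed. The proof converts the signature to a wave response that is singular at the lengths of billiard trajectories meeting the boundary normally at both ends. Since the field in the air acts instantaneously, further singularities occur at sums of these lengths. Their tensor amplitudes contain values of the exterior Green's function, from which the surface is recovered.

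\noindent {\bf Keywords:} Magnetic polarizability tensor; eddy current; metal detection; inverse spectral problem; uniqueness; billiards.

\noindent {\bf MSC Classification:} 35R30, 35Q61, 58J50, 37C83.

\section{Introduction}

To leading order, a small conductor in a low frequency magnetic field responds as a dipole~\cite{ACCGV}. The linear map from the applied field to the dipole moment is the complex symmetric magnetic polarizability tensor (MPT)~\cite{LL15}. Its dependence on frequency, called the spectral signature, was analysed in~\cite{LL20}, and invariants of its real and imaginary parts have been used to train classifiers~\cite{LWAL,WLL}. Ledger, Lionheart and Elgy~\cite{LLE} gave numerical evidence that, for objects without symmetry, these two parts do not commute and their principal axes turn as the frequency changes. They proposed this rotational information as a further feature. Behind the search for features lies a more basic question: does the whole tensor signature identify the object?

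We are not aware of a published uniqueness theorem for the MPT in an infinite dimensional class of shapes without symmetry. For static problems, an inclusion is determined by the infinite family of all its generalised polarization tensors~\cite{AK}, and ellipsoids are singled out by an extremal property of the first of them~\cite{KM}. Ammari and Colbrook~\cite{AC} recover plane domains in prescribed families from Neumann--Poincar\'e eigenvalues. The closest results in method concern the Laplace spectrum. Zelditch~\cite{Z} determined generic analytic plane domains with one mirror symmetry, and Hezari and Zelditch~\cite{HeZ} determined generic analytic domains in higher dimensions with all the mirror symmetries of an ellipsoid. In both cases the comparison is with domains of the same class. Analyticity and convexity alone do not ensure uniqueness in such problems, as the Steklov examples in~\cite{HST} show.

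Our main result is Theorem~\ref{thm:main}. Take a generic homogeneous object with an analytic, strictly convex boundary. Compare it with any homogeneous, analytic, strictly convex object whose orthogonal billiard trajectories are non-degenerate and have rationally independent primitive lengths. If the two signatures agree on a frequency band, then the materials are the same and the shapes differ only by a translation and, possibly, the inversion $x\mapsto -x$.

Symmetry can be dispensed with because of a feature of the eddy current model. After the standard change from a diffusion to a wave problem~\cite{LLM}, the applied field launches a wave normally from the whole boundary. When a ray returns normally, it produces a field in the air that reaches every other boundary point at once and launches a new wave there. The signature therefore records the exterior Green's function between the ends of any two such rays. To extract it we use the directions in the tensor amplitudes, which is information of the rotational kind considered in~\cite{LLE}.

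Several of our tools have well known origins. The singularity expansion is an analogue of the Poisson relation~\cite{GM}, and we derive it with layer potentials as in~\cite{HaZ,HeZ}. Analytic continuation of Green's functions was used by Lassas and Uhlmann~\cite{LU} to recover a manifold from full boundary data. Trajectories that shadow a homoclinic orbit were used in~\cite{DKL} to recover symmetric analytic billiards from marked lengths. Our genericity arguments adapt those of~\cite{PS,BT}, and related results on orbits asymptotic to a periodic billiard trajectory can be found in~\cite{BDR,BDLGT,BFLS}.

Section~\ref{sect:define} fixes notation. Section~\ref{sect:sing} obtains the singularities of the transformed signature, and Section~\ref{sect:green} extracts the Green's function from them. Section~\ref{sect:shape} proves uniqueness under six explicit conditions, which Section~\ref{sect:generic} shows to be generic.

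\section{Notation and definitions}\label{sect:define}

The following conventions and standard facts are used throughout.
\begin{itemize}
\item An \emph{object} is a bounded convex domain $B\subset\bbR^3$ with constant conductivity $\sigma_*>0$ and constant relative permeability $\mu_r>0$. Its size is included in $B$. We always assume that it is \emph{strictly convex}, meaning that $\Gamma=\partial B$ is smooth with positive Gauss curvature. It is \emph{analytic} if $\Gamma$ is real-analytic.
\item $n$ is the outward normal, a subscript $T$ denotes a tangential part and $\nabla_\Gamma$ is the surface gradient. We write $\langle\cdot,\cdot\rangle$ for the bilinear $L^2(\Gamma)$ pairing and $v\odot w=v\otimes w+w\otimes v$.
\item $\Lambda\psi$ is minus the normal derivative of the decaying exterior harmonic extension of $\psi$. The operator $\Lambda$ is positive, invertible and pseudodifferential, with principal symbol $|\xi|$.
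\item $G$ is the kernel of $\Lambda^{-1}$ and $\cG(x,y)=\nabla_{\Gamma,x}\nabla_{\Gamma,y}G:T_y\Gamma\to T_x\Gamma$ for $x\ne y$. For $o\in T_x\Gamma$ and $\hat o\in T_y\Gamma$ we put $\cG[o,\hat o]=o\cdot\cG(x,y)\hat o=\cG[\hat o,o]$. For bounded $o,\hat o$,
\begin{equation}\label{eqn:Gsing}
2\pi|x-y|^3\,\cG[o,\hat o]-o\cdot(I-3\theta\otimes\theta)\hat o\to0\quad\text{as }|x-y|\to0,\qquad \theta=\frac{x-y}{|x-y|}.
\end{equation}
As $\theta$ ranges over the unit vectors of a plane, the tensors $I-3\theta\otimes\theta$ span the symmetric tensors on that plane.
\item $u=(u_1,u_2,u_3)$ is harmonic outside $B$, with $\partial_nu=0$ on $\Gamma$ and $u-x\to0$ at infinity. Its tangential differential is $\dif u(x):T_x\Gamma\to\bbR^3$, with range $\Pi_x$.
\item If $\Gamma$ is analytic, then $u$ is analytic on $\Gamma$ and $\cG(\cdot,y)$ is analytic away from $y$~\cite[Ch.~6]{Mo}. An \emph{analytic arc} is the image of an analytic map of a compact interval.
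\end{itemize}

Put $\kappa^2=\im\omega$, $\varsigma=(\mu_0\mu_r\sigma_*)^{1/2}$ and $k=\varsigma\kappa$, where $\omega$ is the angular frequency. In a uniform applied field $e$, the magnetic field satisfies $\nabla\times\nabla\times H=k^2H$ in $B$ and is the gradient of a harmonic function $U$ outside. The tangential field and the normal flux density are continuous across $\Gamma$. The MPT $\cM$ of~\cite{LL15,LL20} is the dipole coefficient in
\[
U=e\cdot x-\frac{x\cdot\cM e}{4\pi|x|^3}+O(|x|^{-3}).
\]
For orthogonal $Q$, the object $QB+z$ has MPT $Q\cM Q^T$. In particular, the objects $\pm B+z$ all have the same signature.

In terms of $\psi=U|_\Gamma$, the problem is
\begin{equation}\label{eqn:bvp}
\nabla\times\nabla\times H=k^2H\ \text{ in }B,\qquad H_T-\nabla_\Gamma\psi=r_1,\qquad \mu_r\,n\cdot H+\Lambda\psi=r_2\ \text{ on }\Gamma,
\end{equation}
with $r_1=0$ and $r_2=\Lambda(e\cdot u)$. Green's identity shows that the dipole moment of $U-e\cdot u$ is $\langle u,\partial_nU\rangle$. Hence
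\begin{equation}\label{eqn:Mpsi}
\cM e=\mathcal{C}e-\langle\Lambda u,\psi\rangle,
\end{equation}
where $\mathcal{C}$ does not depend on the frequency.

\section{Billiard trajectories and the singularities of the signature}\label{sect:sing}

\subsection{Orthogonal trajectories}

An \emph{orthogonal trajectory} with $N$ chords is a critical point $\gamma=(x_0,\ldots,x_N)\in\Gamma^{N+1}$, with $x_j\neq x_{j+1}$, of
\[
\ell=\sum_{j=0}^{N-1}|x_{j+1}-x_j|.
\]
It is a billiard path that is normal to $\Gamma$ at its ends $\gamma^-=x_0$ and $\gamma^+=x_N$. Its \emph{travel time} is $t_\gamma=\varsigma\ell(\gamma)$. It is \emph{primitive} if it is not normal to $\Gamma$ at any intermediate vertex. Every orthogonal trajectory is an iterate $\gamma^a$, which runs $a$ times along a primitive $\gamma$ in alternating directions. When counting primitive trajectories we identify each with its reverse. We call $B$ \emph{admissible} if
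\begin{itemize}
\item[(C1)] the Hessian $\ell''$ is invertible at every orthogonal trajectory;
\item[(C2)] the lengths of the primitive trajectories are linearly independent over $\mathbb{Q}$.
\end{itemize}

\begin{lemma}\label{lemma:paths}
A billiard path that starts normally and has $N$ chords has length at least $c\log(1+N)$, with $c>0$ depending only on $B$. A primitive trajectory has distinct ends and uses no chord twice. Different primitive trajectories have no common end and no common chord.
\end{lemma}
\begin{proof}
Let $\theta_j$ be the angle of incidence at $x_j$. For $x,y\in\Gamma$, the quantity $(x-y)\cdot n(x)$ is comparable to $|x-y|^2$, while $(x-y)\cdot(n(x)+n(y))=O(|x-y|^3)$. Thus $|x_{j+1}-x_j|$ is comparable to $\cos\theta_j$ and $|\sec\theta_{j+1}-\sec\theta_j|\le C$, which gives the first claim.

An end, or a directed chord, determines the primitive trajectory through it and its position along that trajectory. The other claims can therefore fail only if $x_j=x_{N-j}$ for all $j$. This would force a chord of zero length or a normal reflection at the midpoint.
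\end{proof}

It follows that, under (C1), only finitely many sums of travel times lie in a bounded interval.

At an intermediate vertex $x_j$, let $\pi_j$ be the orthogonal projection on the plane of incidence and put
\begin{equation}\label{eqn:fresnel}
J^{(j)}=-(I-2n\otimes n)\left(I+(e^{-2\im\phi_j}-1)\pi_j\right),\qquad \phi_j=\arctan(\mu_r\tan\theta_j).
\end{equation}
At normal incidence $\phi_j=0$, so $\pi_j$ is not needed. Each $J^{(j)}$ is symmetric and unitary, and takes vectors transverse to the incoming chord to vectors transverse to the outgoing one. Hence $J_\gamma=J^{(N-1)}\cdots J^{(1)}$ restricts to a unitary map between the complexified tangent planes at $\gamma^-$ and $\gamma^+$. We define
\begin{equation}\label{eqn:W}
W_\gamma=-\frac{2\im c_\gamma}{\mu_0\sigma_*}J_\gamma,\qquad
c_\gamma=\frac{2\pi\,\im^{-N}e^{\im\pi\,\mathrm{sgn}(\ell'')/4}}{|\det\ell''|^{1/2}}\prod_{j=0}^{N-1}\frac{\cos\theta_j}{|x_{j+1}-x_j|}.
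\end{equation}
The number $c_\gamma$ is non-zero and depends only on the geometry. Reversing $\gamma$ transposes $W_\gamma$.

\subsection{Transformation to a wave problem}

\begin{lemma}\label{lemma:causal}
The MPT extends holomorphically to $\mathrm{Im}\,\kappa>0$, and $\cM=\int e^{\im\kappa t}m(t)\,\dif t$ for a distribution $m$ supported in $t\ge0$. If the data $r_1,r_2$ in the time domain form of (\ref{eqn:bvp}) vanish for large negative $t$ and are smooth for $t<t_1$, then the causal solution $\psi$ is smooth in $t$ for $t<t_1$.
\end{lemma}
\begin{proof}
After lifting $r_1$, we pose (\ref{eqn:bvp}) on the pairs $(H,\psi)\in H(\mathrm{curl},B)\times H^{1/2}(\Gamma)$ with $H_T=\nabla_\Gamma\psi$. Its quadratic form is
\[
\|\nabla\times H\|^2-k^2\left(\|H\|^2+\mu_r^{-1}\langle\Lambda\psi,\overline\psi\rangle\right).
\]
Multiplying by $-\overline k$ and taking the imaginary part shows that this is coercive for $\mathrm{Im}\,k>0$. The solution operator is therefore holomorphic there, and polynomially bounded for $\mathrm{Im}\,k\ge1$. By the Paley--Wiener theorem, it is a convolution in $t$ with a distribution supported in $t\geq0$. Both claims follow.
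\end{proof}

In particular, $m$ is determined by $\cM$ on any set of frequencies with an accumulation point in $(0,\infty)$.

\subsection{Leading singularities}

In the next result the sums run over oriented orthogonal trajectories, primitive or not, and an empty sum is zero.

\begin{theorem}\label{thm:sing}
Assume (C1) and let $t_*>0$. Let $\rho\in C_c^\infty(\bbR)$ equal one near $t_*$ and be supported sufficiently close to $t_*$. Put $E(\kappa)=\int e^{\im\kappa(t-t_*)}\rho(t)m(t)\,\dif t$. Then, as $\kappa\to+\infty$,
\begin{equation}\label{eqn:A}
\kappa^2E(\kappa)\to\cA(t_*):=\sum_{t_\gamma=t_*}\dif u(\gamma^+)\,W_\gamma\,\dif u(\gamma^-)^T .
\end{equation}
If $t_*$ is not a travel time, then
\begin{equation}\label{eqn:B}
\kappa^4E(\kappa)\to\cB(t_*):=-\sum_{t_\gamma+t_{\hat\gamma}=t_*}\dif u(\hat\gamma^+)\,W_{\hat\gamma}\,\cG(\hat\gamma^-,\gamma^+)\,W_\gamma\,\dif u(\gamma^-)^T .
\end{equation}
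\end{theorem}

In (\ref{eqn:B}) we have $\hat\gamma^-\neq\gamma^+$, since otherwise the two trajectories would join to form one with travel time $t_*$.

\begin{proof}
We rescale time so that $\varsigma=1$. Then $k=\kappa$ and $1/(\mu_0\sigma_*)=\mu_r$. By Lemma~\ref{lemma:paths}, we can fix $N$ such that any collection of billiard paths that start normally and have $N+1$ chords in all has total length greater than $t_*+4$. We construct an approximate solution with $N$ reflections for large real $k$. \emph{Negligible} will mean $O(k^{-\infty})$ in $C^\infty(\Gamma)$. We write tangential wave vectors as $k\xi$ and put $\eta=(1-|\xi|^2)^{1/2}$.

\emph{Step 1: waves leaving the boundary.} For a tangential field $f$, the potential
\[
Pf(x)=\frac1{2\pi}\nabla\times\int_\Gamma\frac{e^{\im k|x-y|}}{|x-y|}\,f(y)\times n(y)\,\dif S(y)
\]
solves the interior equation exactly. For any interior solution, let $H^\flat=-k^{-1}n\times\nabla\times H$ on $\Gamma$, so that
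\begin{equation}\label{eqn:normal}
n\cdot H=k^{-1}\nabla_\Gamma\cdot H^\flat .
\end{equation}
Fix $\vartheta<1$, and let $f$ be polynomially bounded in $k$ and microlocalised in $|\xi|\le\vartheta$. Split the kernels of the traces of $H=Pf$ by a narrow, fixed cut-off about $x=y$. In the near part, the phase $|x-y|-\xi\cdot(x-y)$ has a radial derivative bounded below in polar coordinates about $x$. Integration by parts in the radius shows that this part is a classical semiclassical pseudodifferential operator, whose principal symbol is the one for the tangent plane (compare~\cite{HaZ} for the scalar case).

For a plane, $P$ takes $fe^{\im k\xi\cdot x}$ to the plane wave with direction $\xi-\eta n$ and amplitude $f^\sharp=f+\eta^{-1}(\xi\cdot f)n$. Hence, up to negligible terms,
\begin{equation}\label{eqn:trace}
(H_T,H^\flat)=(Df,ZDf)+Ff .
\end{equation}
Here $D=I+O(k^{-1})$ is invertible, and $Z$ has principal symbol
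\[
Z_0(\xi)=-\im\left(\eta I+\eta^{-1}\xi\otimes\xi\right)
\]
multiplied by a real cut-off that is supported in $|\xi|<1$ and equals one near $|\xi|\le\vartheta$.

The far part $F$ has a kernel $ke^{\im k|x-y|}$ times a classical symbol of order zero that vanishes near the diagonal. Outside the cut-off, its leading term consists of the two traces of the wave
\begin{equation}\label{eqn:huygens}
\frac{k}{2\pi\im}\frac{\cos\theta_y}{|x-y|}e^{\im k|x-y|}f^\sharp(y).
\end{equation}
In this formula $\theta_y$ is the angle at $y$ between the chord and the inward normal, and $f^\sharp$ is transverse to the chord with tangential part $f$. The sign of $\eta$ is reversed on arrival at $x$, so these traces have the form $(g,-Z_0g)$.

\emph{Step 2: the reflection operator.} Call an operator depending on $k$ a \emph{bounded family of order $s$} if all its $k\partial_k$ derivatives are bounded in the ordinary class $\Psi^s_{1,0}(\Gamma)$. The operators $D^{\pm1}$ and $Z$ have order $0$, and $k^{-1}Z$ has order $-1$. Thus
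\[
A=\Lambda+\mu_rk^{-1}\nabla_\Gamma\cdot Z\nabla_\Gamma
\]
has order one. It is uniformly elliptic, because the second term has a purely imaginary principal symbol. Also, $A-\Lambda=O(k^{-1})$ in $\Psi^2$. By the elliptic estimate, normalised approximate null vectors of $A$, or of its adjoint, would accumulate at a null vector of $\Lambda$ as $k\to\infty$. So $A$ is uniformly invertible for large $k$. A uniform parametrix then shows that $A^{-1}$ is a bounded family of order $-1$, and $A^{-1}-\Lambda^{-1}=O(k^{-1})$ in $\Psi^0$.

Let $\chi$ be a semiclassical cut-off of the same kind as in $Z$. For an arriving pair of traces, define
\[
R(g,g^\flat)=\chi D^{-1}\left(\mu_rk^{-1}\nabla_\Gamma A^{-1}\nabla_\Gamma\cdot(Zg-g^\flat)-g\right).
\]
We need three properties of $R$.

(a) Its symbol is the sum of a smooth function of $\xi$ and $k^{-1}$ times a bounded symbol of order one, and it is cut off at wave numbers of order $k$. A dyadic decomposition shows that, in local coordinates, its kernel obeys
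\begin{equation}\label{eqn:kernel}
\left|\partial_x^\alpha(k\partial_k)^j\left[K(x,x-z,k)\right]\right|\le C_{\alpha j}\,k^2(1+k|z|)^{-3}.
\end{equation}
The right-hand side is integrable over $z\in\bbR^2$, uniformly in $k$.

(b) Away from the diagonal, $kK$ is a symbol of order zero in $k$ with values in smooth kernels, and it converges in $C^\infty$. On a normally arriving pair $(g,\im g)$, the limit acts as $2\im\mu_r\,\cG(x,y)g$. This follows from $Z\to-\im I$, $A^{-1}\to\Lambda^{-1}$ and one integration by parts.

(c) For fixed $|\xi|\le\vartheta$, the symbol at $k\xi$ has a limit, which takes $(g,-Z_0g)$ to
\[
\frac{2\im\mu_r\,(\xi\cdot g)\,\xi}{|\xi|(\eta+\im\mu_r|\xi|)}-g ,
\]
and to $-g$ if $\xi=0$. This is $-g$ when $g\perp\xi$ and $-e^{-2\im\phi}g$ when $g\parallel\xi$, where $\tan\phi=\mu_r|\xi|/\eta$. On the full amplitudes it is the matrix (\ref{eqn:fresnel}).

\emph{Step 3: the approximate solution.} Put $\psi_0=A^{-1}\Lambda(e\cdot u)$ and $f_0=D^{-1}\nabla_\Gamma\psi_0$. For $j\ge1$, put
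\[
(g_j,g_j^\flat)=Ff_{j-1},\qquad \psi_j=\mu_rk^{-1}A^{-1}\nabla_\Gamma\cdot(Zg_j-g_j^\flat),\qquad f_j=R(g_j,g_j^\flat).
\]
The field $f_0$ is a symbol in $k$ that tends to $(\dif u)^Te$ in $C^\infty$, so it is microlocalised at $\xi=0$. The operator $F$ moves microsupport by the billiard map, which takes compact subsets of $\{|\xi|<1\}$ to compact subsets. Bounded families preserve localisation in a ball $|\xi|\le\vartheta'$. We can thus choose $\vartheta$, depending only on $B$ and $N$, so that (\ref{eqn:trace}) applies to $f_0,\ldots,f_N$ and $\chi$ changes them only negligibly. We also make the diagonal cut-off narrower than every chord of every path that starts normally and has at most $N+1$ chords.

By (\ref{eqn:normal}) and (\ref{eqn:trace}), the fields $H=P\sum_{j\le N}f_j$ and $\psi=\sum_{j\le N}\psi_j$ satisfy (\ref{eqn:bvp}), apart from negligible boundary errors and the uncancelled traces $Ff_N$. In (\ref{eqn:Mpsi}), the term $\psi_0$ contributes a symbol in $k$, whose transform is singular only at $t=0$. For $j\geq1$, the term $\psi_j$ contributes
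\begin{equation}\label{eqn:term}
\mu_rk^{-1}\left\langle\nabla_\Gamma(A^T)^{-1}\Lambda u,\;Zg_j-g_j^\flat\right\rangle,\qquad (g_j,g_j^\flat)=F(RF)^{j-1}f_0 .
\end{equation}
After transposing $Z$, this is $k^{-1}$ times a pairing with symbols that converge in $C^\infty$. On a normally arriving pair, its leading part is $-2\im\mu_rk^{-1}\langle\nabla_\Gamma u,g_j\rangle$.

\emph{Step 4: stationary phase.} Split the kernel of each $R$ in (\ref{eqn:term}) into a near part, supported in $|x-y|\le\delta$, and a far part, supported in $|x-y|\geq\delta/2$. Take $\delta$ smaller than the distance between any two distinct ends of trajectories with at most $N$ chords. A term with $r-1$ far factors is cut by them into $r$ blocks. In each near factor, use a partition of unity and write the arrival point as $x_i-z_i$, where $x_i$ is the departure point.

For fixed $z=(z_i)$, what remains is an integral over $j+r$ points of $\Gamma$. Its amplitude is smooth, by (a) and (b), and its phase is the total length of the $j$ chords. At $z=0$, the critical points are the $r$-tuples of orthogonal trajectories with the appropriate numbers of chords. By (C1), they are non-degenerate and finite in number. For small $\delta$, stationary phase therefore applies uniformly in $z$. Up to a negligible error, each $r$-tuple, of total length $t_0$, contributes
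\begin{equation}\label{eqn:super}
k^{-2r}\int e^{\im k\Psi(z)}b(z,k)\,\dif z,\qquad \Psi(z)=t_0-\sum_i\xi_i\cdot z_i+O(|z|^2).
\end{equation}
Here $\xi_i$ is the tangential part of the ray direction at $x_i$, and all $k\partial_k$ derivatives of $b$ are bounded by multiples of $\prod_ik^2(1+k|z_i|)^{-3}$. The power of $k$ is made up of $k^j$ from the factors $F$, $k^{-j-r}$ from stationary phase, $k^{1-r}$ from the far factors and $k^{-1}$ from (\ref{eqn:term}).

The inverse Fourier transform of (\ref{eqn:super}) is a superposition of translates of transforms of symbols. It is thus smooth and rapidly decreasing outside an $O(\delta)$ neighbourhood of $t_0$. For small $\delta$, multiplication by $\rho$ retains the terms with $t_0=t_*$ and removes the others, up to $O(k^{-\infty})$.

The region where some $|z_i|>L/k$ contributes $O(1/L)$ to the integral in (\ref{eqn:super}). On the rest, $k|z|^2\to0$ and the critical point may be frozen at $z=0$. Letting $k\to\infty$ and then $L\to\infty$, we see that each integration in $z_i$ produces the limiting symbol in (c). By (\ref{eqn:huygens}), a block then acts to leading order as $k^{-1}e^{\im k\ell(\gamma)}c_\gamma J_\gamma$. Combining this with (b) and (\ref{eqn:term}) gives (\ref{eqn:A}) from the terms with $r=1$. If there are no such terms, it gives (\ref{eqn:B}) from those with $r=2$. Terms with $r\ge3$ are $O(k^{-6})$.

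\emph{Step 5: comparison with the exact solution.} Expand $Ff_N$ in the same way, with its last point as a parameter. By the choice of $N$, for small $\delta$ the phase has no critical point at which its value is at most $t_*+3$. Inserting a cut-off in the value of the phase shows that the transform of $Ff_N$ is smooth for $t<t_*+1$.

Now cut all families off at small $k$, extend them to $k<0$ by conjugation and transform to the time domain. The densities $f_j$ and $\psi_j$ are smooth for $t<0$, because all phases are non-negative. Multiply them by a smooth function of $t$ that vanishes for $t<-2$ and equals one for $t>-1$. Since $P$ becomes a retarded potential with bounded delay, we obtain an exact causal solution of the interior equation, whose boundary errors are smooth for $t<t_*+1$. By Lemma~\ref{lemma:causal}, these errors change $\rho m$ only by a smooth function.
\end{proof}

\section{Recovery of the exterior Green's function}\label{sect:green}

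The amplitudes (\ref{eqn:A}) and (\ref{eqn:B}) add together both directions of travel and both polarisations. In this section we separate these contributions.

\subsection{Polarisation vectors and further conditions}

Let $\gamma$ be primitive, with ends $p=\gamma^-$ and $p'=\gamma^+$. The matrix $J_\gamma^TJ_\gamma$ is symmetric and unitary. It therefore has a real orthonormal eigenbasis $o_1,o_2\in T_p\Gamma$, with eigenvalues $e^{2\im\beta_1},e^{2\im\beta_2}$. Since $\overline{J_\gamma}=(J_\gamma^T)^{-1}$, the vectors $o_j'=e^{-\im\beta_j}J_\gamma o_j$ are real, and they form an orthonormal basis of $T_{p'}\Gamma$. We call $o_1,o_2,o_1',o_2'$ the \emph{polarisation vectors} of $\gamma$, and we put
\[
v_j=\dif u(p)o_j,\qquad v_j'=\dif u(p')o_j',\qquad S_j=v_j\odot v_j'.
\]
For odd $a$ we have $J_{\gamma^a}=J_\gamma(J_\gamma^TJ_\gamma)^{(a-1)/2}$, so that
\[
W_{\gamma^a}=\sum_{j=1}^2w_{a,j}\,o_j'\otimes o_j,\qquad w_{a,j}=-\frac{2\im c_{\gamma^a}}{\mu_0\sigma_*}e^{\im a\beta_j}\neq0 .
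\]
Suppose that $B$ is admissible, that $\hat\gamma\neq\gamma$ is also primitive and that $a,b$ are odd. By (C2), Theorem~\ref{thm:sing} gives
\begin{equation}\label{eqn:AB}
\cA(at_\gamma)=\sum_jw_{a,j}S_j,\qquad \cB(at_\gamma+bt_{\hat\gamma})=-\sum_{j,i}w_{a,j}\hat w_{b,i}X_{ji},
\end{equation}
where hats refer to $\hat\gamma$ and
\begin{equation}\label{eqn:X}
X_{ji}=\cG[o_j,\hat o_i]\,v_j'\odot\hat v_i'+\cG[o_j,\hat o_i']\,v_j'\odot\hat v_i+\cG[o_j',\hat o_i]\,v_j\odot\hat v_i'+\cG[o_j',\hat o_i']\,v_j\odot\hat v_i .
\end{equation}

Call $\gamma$ \emph{regular} if it is primitive, has at least two chords, and $\Pi_p$ and $\Pi_{p'}$ are two different planes. We impose four more conditions, on one of the two objects only.
\begin{itemize}
\item[(C3)] Every primitive trajectory with at least two chords has $e^{4\im(\beta_1-\beta_2)}\neq1$.
\item[(C4)] For a regular trajectory, $v_j$ and $v_j'$ span a plane for $j=1,2$. No such plane belongs to two different regular trajectories.
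\item[(C5)] There are points $q,q'\in\Gamma$ such that $\Pi_q$ and $\Pi_{q'}$ are two different planes, and $x\mapsto\Pi_x$ is a local diffeomorphism at $q$ into the space of planes through the origin.
\item[(C6)] For these points, there are primitive trajectories $\gamma_m$ with ends $p_m\to q$ and $p_m'\to q'$ such that $p_m\neq q$, $p'_m\neq q'$ and $|p_m'-q'|/|p_m-q|\to0$. No analytic arc contains infinitely many of the $p_m$.
\end{itemize}

\subsection{Comparison of two objects}

In this subsection, the first object satisfies (C1)--(C6), the second is admissible, and they have the same signature. Quantities belonging to the second carry a tilde.

\begin{lemma}\label{lemma:match}
For each regular $\gamma$ there is a primitive $\tilde\gamma$ with the same travel time. To each polarisation vector $o$ of $\gamma$ corresponds a tangent vector $\Theta o$ at an end of $\tilde\gamma$, with the following properties.
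\begin{itemize}
\item[(i)] $\Theta o_j$ and $\Theta o_j'$ are based at opposite ends, and the two vectors based at each end are orthogonal.
\item[(ii)] $\dif\tilde u\,\Theta o=\dif u\,o$.
\item[(iii)] $\tilde\cG[\Theta o,\Theta\hat o]=\cG[o,\hat o]$ whenever $o$ and $\hat o$ belong to different regular trajectories.
\item[(iv)] $|\tilde w_{1,j}|=|\Theta o_j|\,|\Theta o_j'|\,|w_{1,j}|$.
\end{itemize}
\end{lemma}
\begin{proof}
By (C4), the kernel of $S_j$ is the line normal to $v_j$ and $v_j'$. The two kernels differ, because the four vectors span $\Pi_p+\Pi_{p'}=\bbR^3$. By (C3), $w_{1,1}/w_{1,2}$ is not real. Hence $\cA(t_\gamma)$ has no non-zero real null vector. In particular it is non-zero, and so $t_\gamma=\tilde a\,t_{\tilde\gamma}$ for a unique primitive $\tilde\gamma$ and integer $\tilde a\geq 1$.

Suppose that $\tilde a>1$. By (C2), $t_{\tilde\gamma}$ is then not a travel time of the first object, so $\tilde w_{1,1}\tilde S_1+\tilde w_{1,2}\tilde S_2=0$. The tensors $\tilde S_j$ are then both zero, or non-zero and proportional. In either case the four vectors $\tilde v_j,\tilde v_j'$ lie in a plane. By (\ref{eqn:A}), the normal to this plane is a null vector of $\tilde\cA(\tilde a\,t_{\tilde\gamma})=\cA(t_\gamma)$, a contradiction. Thus $\tilde a=1$.

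For odd $a$, write $\cA_a=\cA(at_\gamma)=\tilde\cA(at_{\tilde\gamma})$. By (C3), the tensors $\cA_1,\cA_3,\cA_5$ are pairwise non-proportional. So $S_1,S_2$ and $\tilde S_1,\tilde S_2$ are two bases of the same complex plane. The linear maps $S_j\mapsto e^{2\im\beta_j}S_j$ and $\tilde S_j\mapsto e^{2\im\tilde\beta_j}\tilde S_j$ both take $\cA_a$ to a multiple of $\cA_{a+2}$. They agree on three points of a projective line, so they are proportional and have the same two eigenlines.

After relabelling, $\tilde S_j$ is therefore a real multiple of $S_j$. By unique factorisation of quadratic forms, $\tilde v_j$ and $\tilde v_j'$ equal $s_jv_j$ and $s_j'v_j'$ in some order, with $s_j,s'_j$ real and non-zero. Consequently $s_js_j'\tilde w_{a,j}=w_{a,j}$. Define $\Theta o_j$ and $\Theta o_j'$ to be the corresponding polarisation vectors of $\tilde\gamma$, divided by $s_j$ and $s_j'$, respectively. This gives (i), (ii) and (iv).

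For (iii), compare the amplitudes $\cB$ in (\ref{eqn:AB}) for $a,b\in\{1,3\}$. The $2\times2$ matrices $(w_{a,j})$ and $(\hat w_{b,i})$ are invertible by (C3), so $\tilde X_{ji}=s_js_j'\hat s_i\hat s_i'X_{ji}$. By (C4), the pairs $v_j,v_j'$ and $\hat v_i,\hat v_i'$ span different planes, so the four symmetric products in (\ref{eqn:X}) are linearly independent. Equating their coefficients gives (iii).
\end{proof}

The lemma leaves open whether $\Theta o_1$ and $\Theta o_2$ are based at the same end. The two rates of convergence in (C6) settle this.

\begin{lemma}\label{lemma:group}
Along a subsequence of the $\gamma_m$, the vectors $\Theta o_1$ and $\Theta o_2$ are based at a common end $\tilde p_m$ of $\tilde\gamma_m$, the points $\tilde p_m$ converge, and the resulting linear maps $\Theta_m:T_{p_m}\Gamma\to T_{\tilde p_m}\tilde\Gamma$ are bounded.
\end{lemma}
\begin{proof}
We may assume that the $\gamma_m$ are distinct and, by (C1) and (C5), regular. Pass to a subsequence along which their polarisation vectors $o^m$ converge to limits $o^\infty$, the ends of $\tilde\gamma_m$ converge, and the four vectors $\Theta o^m$ are shared between these ends in the same way for all $m$. By Lemma~\ref{lemma:paths}, we may assume that no end coincides with one of the limiting ends.

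Let $\Theta o^m$ be one of the four sequences, based at $y_m\to y_\infty$. By (\ref{eqn:Gsing}), we can fix $l$ such that $\tilde\cG(y_\infty,y_l)$ is invertible. The two vectors based at $y_l$ form a basis, and by (iii) their pairings with $\Theta o^m$ stay bounded as $m\to\infty$. Hence $\Theta o^m$ is bounded. Along a further subsequence it has a limit, which is non-zero by (ii). Property (iii) passes to the limit in one of its arguments.

Suppose that $\Theta o_1^m$ and $\Theta o_2'^m$ share an end $y_m$. Consider the matrix of $\tilde\cG(y_m,y_\infty)$ with respect to these two orthogonal vectors and their limits. By (iii), its off-diagonal entries are bounded, since $q\neq q'$. By (\ref{eqn:Gsing}), every limiting direction of $y_m-y_\infty$ then lies along one of the two limit vectors, and both diagonal entries have size comparable to $|y_m-y_\infty|^{-3}$. Using (iii) again,
\[
|\cG[o_2'^m,o_2'^\infty]|\le C\,|\cG[o_1^m,o_1^\infty]|\le C'|p_m-q|^{-3}.
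\]
The other end gives the same bound for $\cG[o_1'^m,o_1'^\infty]$. However, by (\ref{eqn:Gsing}), the sum of these two quantities is asymptotic to $-(2\pi)^{-1}|p_m'-q'|^{-3}$. This contradicts (C6).
\end{proof}

\section{Recovery of the shape and the materials}\label{sect:shape}

We keep the assumptions of the last subsection, and now suppose that both objects are analytic. Let $\tilde q=\lim\tilde p_m$. Since the $\Theta_m$ are bounded, Lemma~\ref{lemma:match}(ii) shows that $\tilde\Pi_{\tilde q}=\Pi_q$. By (C5), on a small disc $V\subset\tilde\Gamma$ about $\tilde q$ there are an analytic map $\Phi:V\to\Gamma$, with $\Phi(\tilde q)=q$, and an analytic family of isomorphisms $L(y):T_y\tilde\Gamma\to T_{\Phi(y)}\Gamma$, defined by
\begin{equation}\label{eqn:PhiL}
\Pi_{\Phi(y)}=\tilde\Pi_y,\qquad \dif\tilde u(y)=\dif u(\Phi(y))\,L(y).
\end{equation}
For large $m$, we have $\Phi(\tilde p_m)=p_m$ and $L(\tilde p_m)=\Theta_m^{-1}$.

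\begin{lemma}\label{lemma:continue}
If $y,y'\in V$ are distinct and $\Phi(y')\neq q$, then $\Phi(y)\neq\Phi(y')$ and
\begin{equation}\label{eqn:GG}
\tilde\cG(y,y')=L(y)^T\,\cG(\Phi(y),\Phi(y'))\,L(y').
\end{equation}
\end{lemma}
\begin{proof}
An analytic function near $\tilde q$ that vanishes at $\tilde p_m$ for all large $m$ vanishes identically near $\tilde q$. Otherwise, by Puiseux's theorem, its zero set near $\tilde q$ would be a finite union of analytic arcs. The image of one of them under $\Phi$ would contain infinitely many $p_m$, contrary to (C6).

Fix $y'$ with $\Phi(y')\ne q$, and suppose that (\ref{eqn:GG}) holds at $y=\tilde p_m$ for all large $m$. It then holds near $\tilde q$, and hence on the component of $\{y\in V:\Phi(y)\neq\Phi(y')\}$ that contains $\tilde q$. At any boundary point of this component in $V$, the right-hand side is unbounded, by (\ref{eqn:Gsing}). The left-hand side is unbounded only at $y'$. The component is therefore $V\setminus\{y'\}$, and the lemma holds for this $y'$.

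By Lemma~\ref{lemma:match}(iii), the supposition is true for $y'=\tilde p_l$ with $l$ large. Since (\ref{eqn:GG}) is symmetric in $y$ and $y'$, it is then true for every $y'$ with $\Phi(y')\ne q$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $(B,\sigma_*,\mu_r)$ and $(\tilde B,\tilde\sigma_*,\tilde\mu_r)$ be analytic, strictly convex objects. Suppose that the first satisfies (C1)--(C6) and the second satisfies (C1) and (C2). If their MPTs agree on a set of frequencies with an accumulation point in $(0,\infty)$, then $\tilde B=\pm B+z$ for some $z\in\bbR^3$, $\tilde\sigma_*=\sigma_*$ and $\tilde\mu_r=\mu_r$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:causal}, the signatures agree at all frequencies. By Lemma~\ref{lemma:continue}, $\Phi$ is injective on a non-empty open set, so it is a diffeomorphism on some smaller disc $V_0$. Let $y'\to y\in V_0$ in (\ref{eqn:GG}) along a unit direction $\theta$. By (\ref{eqn:Gsing}),
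\[
|\dif\Phi\,\theta|^3\,(I-3\theta\otimes\theta)=L^T(I-3\theta'\otimes\theta')L,\qquad \theta'=\frac{\dif\Phi\,\theta}{|\dif\Phi\,\theta|}.
\]
Taking determinants shows that $|\dif\Phi\,\theta|$ does not depend on $\theta$. Thus $\dif\Phi=\Omega O$, where $\Omega(y)>0$ and $O(y)$ is an isometry. By linearity, $(O^TL)^TS(O^TL)=\Omega^3S$ for every symmetric $S$, which forces $O^TL=\pm\Omega^{3/2}I$. Equation (\ref{eqn:PhiL}) becomes
\begin{equation}\label{eqn:closed}
\dif\tilde u=\pm\Omega^{1/2}\,\dif(u\circ\Phi)\quad\text{on }V_0 .
\end{equation}
Exterior differentiation gives $\dif\Omega\wedge\dif(u_i\circ\Phi)=0$ for $i=1,2,3$. Since $\dif u$ has rank two, $\Omega$ is constant.

So $\Phi$ is a local isometry from the scaled surface $\Omega\tilde\Gamma$ to $\Gamma$. An isometry between connected open subsets of complete, simply connected, analytic Riemannian manifolds extends to a global isometry~\cite[Ch.~VI, \S6]{KN}. By Cohn-Vossen's theorem, an isometry between closed surfaces of positive curvature in $\bbR^3$ is the restriction of a Euclidean motion~\cite[Ch.~12]{Sp}. Hence $\Phi(y)=\Omega Qy+z_0$ on $V$, with $Q$ orthogonal, and $B=\Omega Q\tilde B+z_0$.

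It follows that $u\circ\Phi=\Omega Q\tilde u+z_0$, and (\ref{eqn:closed}) reads $\dif\tilde u=\pm\Omega^{3/2}Q\,\dif\tilde u$. The planes $\tilde\Pi_y$, $y\in V_0$, are not all equal, so they span $\bbR^3$. Therefore $\Omega=1$ and $Q=\pm I$.

This congruence takes $\tilde p_m$ to $p_m$, and so it takes $\tilde\gamma_m$ to $\gamma_m$. Since these trajectories have equal travel times, $\tilde\mu_r\tilde\sigma_*=\mu_r\sigma_*$. Since $\dif u$ is injective at both ends of $\gamma_m$, Lemma~\ref{lemma:match}(ii) shows that the vectors $\Theta o$ have unit length. Lemma~\ref{lemma:match}(iv) then gives $|c_{\gamma_m}|/\tilde\sigma_*=|c_{\gamma_m}|/\sigma_*$, which completes the proof.
\end{proof}

\section{Genericity of the conditions}\label{sect:generic}

We describe a shape by its support function $h$ on the unit sphere, so that the boundary point with normal $\nu$ is $\nabla h(\nu)+h(\nu)\nu$. Fix $\tau>0$, and consider the Hilbert space of real functions whose spherical harmonic components $h_l$ satisfy
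\[
\sum_le^{2\tau l}\|h_l\|_{L^2}^2<\infty.
\]
Let $\cK_\tau$ be its open convex subset on which $\nabla^2h+hI>0$. Its members are analytic, strictly convex shapes. Every such shape lies in some $\cK_\tau$, and each $\cK_\tau$ is dense in the $C^\infty$ topology among smooth, strictly convex shapes.

A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\cK_\tau$. Such a set is dense, by Baire's theorem. The first variations computed below are continuous in some $C^s$ norm of the variation of $h$. If smooth variations make a derivative non-zero, or surjective onto a finite dimensional space, then so do spherical polynomials. We may therefore compute with variations of small support.

\subsection{Conditions on the trajectories}

\begin{lemma}\label{lemma:gen1}
For fixed $\mu_r$, the conditions (C1), (C2) and (C3) are generic.
\end{lemma}
\begin{proof}
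Consider $M$ distinct boundary points, with positions $y_i$, normals $\nu_i$ and second fundamental forms $\mathrm{II}_i$. These data form a manifold of dimension $8M$. The map that takes $(h,\nu_1,\ldots,\nu_M)$ to them is a submersion, by polynomial interpolation. By parametric transversality, a given semi-algebraic set of dimension less than $6M$ is generically avoided by all $M$-tuples.

Now let the $y_i$ be the distinct vertices of finitely many orthogonal trajectories, visited in a prescribed order. There are countably many such patterns. The law of reflection determines the $\nu_i$ from the $y_i$, which leaves the $6M$ variables $(y_i,\mathrm{II}_i)$. Hence any further semi-algebraic condition that is nowhere dense in these variables is generically avoided.

The Hessian $\ell''$ is a matrix depending on the $y_i$, minus a block diagonal matrix of positive multiples of the $\mathrm{II}_i$. Its determinant is a polynomial in the $\mathrm{II}_i$, and is non-zero when they are large. This gives (C1).

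By Lemma~\ref{lemma:paths}, a rational relation between primitive lengths is a non-trivial linear relation between distances $|y_i-y_j|$. These distances are analytic on the connected space of configurations. They are linearly independent, since they are singular on different sets. This gives (C2).

If a primitive trajectory has $x_j=x_0$ with $0<j<N$, then $x_1\neq x_{j\pm1}$, by Lemma~\ref{lemma:paths}. The point $x_1$ must lie on the normal line determined by $x_{j-1},x_j,x_{j+1}$, which is a nowhere dense condition. We may thus assume that $x_0$ is visited only once. Using the angle bisector as the normal at each visit, the quantity
\[
\frac{(\mathrm{tr}\,J_\gamma^TJ_\gamma)^2}{\det J_\gamma^TJ_\gamma}=4\cos^2(\beta_1-\beta_2)
\]
is analytic and semi-algebraic on the connected set of configurations with no three points collinear. For coplanar configurations, $\beta_1-\beta_2=\pm2\sum_j\phi_j$ modulo $\pi$, and moving $x_0$ in the plane changes only $\phi_1$. The quantity is therefore not constant, so it takes the values $0$ and $4$ on a nowhere dense set. This gives (C3).
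\end{proof}

In particular, on an open dense subset of $\cK_\tau$ the longest chord is unique and is a non-degenerate maximum of $|x-y|$. From now on we work in this subset, and $q,q'$ denote the ends of that chord.

\subsection{Conditions on the exterior potentials}

\begin{lemma}\label{lemma:gen2}
For fixed $\mu_r$, the conditions (C4) and (C5) are generic.
\end{lemma}
\begin{proof}
Move $\Gamma$ with a normal velocity $\upsilon$ that vanishes near a point $p$. Differentiating the Neumann condition gives $\partial_n\dot u=\nabla_\Gamma\cdot(\upsilon\nabla_\Gamma u)$, so that
\begin{equation}\label{eqn:hadamard}
\dif\dot u(p)=\int_\Gamma\upsilon(y)\,\dif u(y)\,\cG(y,p)\,\dif S(y).
\end{equation}
In normal coordinates about $p$, take $\upsilon(y)=\epsilon\upsilon_0(y/\epsilon)$, with $\upsilon_0$ supported in an annulus. By (\ref{eqn:Gsing}), as $\epsilon\to0$ the right-hand side tends to $\dif u(p)S$, where $S$ can be any symmetric tensor on $T_p\Gamma$. The variation at any other fixed point tends to zero. For small $\epsilon$, these variations leave any given finite set of trajectories, and their polarisation vectors, unchanged. The attainable variations form a finite dimensional, and hence closed, linear space. So a vector $v_j$ at an end $p$ can be given any velocity in $\Pi_p$, while $\dif u$ is stationary at the other ends.

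Non-degenerate trajectories depend smoothly on $h$, and countably many local branches account for all of them. Take two branches, on the open set where they are different, regular and satisfy (C3). If $v_j\times v_j'=0$, a variation of $v_j$ in $\Pi_p$ makes this product non-zero. Suppose next that $v_j,v_j'$ span the same plane as $\hat v_i,\hat v_i'$. At least one of $\Pi_p$ and $\Pi_{p'}$ differs from that plane, and so a variation moves $v_j$ or $v_j'$ out of it. The set where (C4) fails for these branches is therefore relatively closed with empty interior.

For (C5), which is an open condition at $q,q'$, let $h_*\in\cK_\tau$ describe a shape through $q$ and $q'$ with the same tangent planes there. Along the segment $(1-s)h+sh_*$, the chord $qq'$ remains the longest for small $s$. Pulling back the Neumann problem by diffeomorphisms that are affine in $s$ shows that the $2$-jets of $u$ at $q$ and $q'$ are analytic in $s\in[0,1]$. Condition (C5) is the non-vanishing of a polynomial in these jets. It therefore suffices to find one $h_*$ for which it holds.

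For the ball with diameter $qq'$, we have $u=\frac32x+\text{const}$ on $\Gamma$. All of (C5) then holds, except that $\Pi_q=\Pi_{q'}$. Take $e_3$ along the diameter. By (\ref{eqn:hadamard}), the variation of $e_3\cdot(\dif u(q)-\dif u(q'))e_1$ is the integral of $\upsilon$ against
\[
\nabla_\Gamma u_3(y)\cdot\left(\cG(y,q)-\cG(y,q')\right)e_1 .
\]
Near $q$, the vector $\nabla_\Gamma u_3(y)$ is asymptotic to a non-zero multiple of $y-q$, so (\ref{eqn:Gsing}) shows that this function is unbounded. A small perturbation supported away from $q$ and $q'$ therefore separates the planes. We obtain $h_*$ by approximating the result by a spherical polynomial with the same two $1$-jets.
\end{proof}

\subsection{Trajectories accumulating at the longest chord}

\begin{lemma}\label{lemma:gen3}
Condition (C6), with $q,q'$ the ends of the longest chord, is generic.
\end{lemma}
\begin{proof}
Let $T$ be the square of the billiard map on $\{(x,\xi):\xi\in T_x\Gamma,\ |\xi|<1\}$. It fixes $\zeta=(q,0)$ and $\zeta'=(q',0)$. Let $\cN=\{\xi=0\}$ and $d=|q-q'|$.

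\emph{Step 1: hyperbolicity.} Put $Y=d\,\mathrm{II}_q-I$ and $Y'=d\,\mathrm{II}_{q'}-I$. In coordinates transverse to $qq'$, a nearby chord has length
\[
d-\frac{1}{2d}\left(x\cdot Yx+y\cdot Y'y+2x\cdot y\right)+\ldots
\]
Since the maximum is non-degenerate, the eigenvalues of $Y'Y$ are real and exceed one. The linearised reflection law gives $x_{j+2}+2x_j+x_{j-2}=4Y'Yx_j$ at the visits to $q$. Hence $\zeta$ and $\zeta'$ are hyperbolic, with multipliers $\lambda_1^{\pm1},\lambda_2^{\pm1}$, where $1<\lambda_1\le\lambda_2$. Each rational value of $\log\lambda_2/\log\lambda_1$ is a nowhere dense semi-algebraic condition on $\mathrm{II}_q$ and $\mathrm{II}_{q'}$. As in Lemma~\ref{lemma:gen1}, this ratio is generically irrational.

Time reversal, $(x,\xi)\mapsto(x,-\xi)$, exchanges the stable and unstable spaces. Neither space can therefore contain a non-zero horizontal or vertical vector. Thus the local stable and unstable manifolds are transverse to $\cN$ and are graphs over $\Gamma$.

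\emph{Step 2: a heteroclinic orbit.} We minimise $\sum_{j\in\mathbb{Z}}(d-|x_{j+1}-x_j|)$ over sequences in $\Gamma$ with $x_{2j}\to q$ as $j\to-\infty$ and $x_{2j}\to q'$ as $j\to+\infty$. Call a link \emph{good} if it joins fixed small neighbourhoods of $q$ and $q'$. The cost of a good link controls the squared distances of its ends from these points, and every other link costs at least a fixed amount. A good link has one of two phases, according as its even end is near $q$ or $q'$. Adjacent good links have the same phase.

Along a minimising sequence, the number of links that are not good is bounded. Along a subsequence, they form clusters of bounded extent that move apart, and the phase changes across at least one cluster. Translate the indices to keep that cluster in place, by an odd amount if necessary, and take a pointwise limit. By Fatou's lemma, the limit is a minimiser. Each of its vertices maximises the sum of the distances to its two neighbours. It is therefore a billiard orbit, and it lies in $W^u(\zeta)\cap W^s(\zeta')$.

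No orbit in this intersection satisfies $x_{c-j}=x_j$ for all $j$. An odd $c$ would give a chord of zero length, and an even $c$ would give $x_{2j}$ the same limit at both ends. In particular, such an orbit has no normal reflection. By the graph property in Step 1, its sufficiently early vertices are distinct from each other and from its sufficiently late vertices. Hence all sufficiently early vertices are visited only once.

\emph{Step 3: general position.} On the open set where $\lambda_2$ is not a positive integer power of $\lambda_1$, the manifold $W^u(\zeta)$ has smooth coordinates $(s_1,s_2)$ in which $T$ is $s_i\mapsto\lambda_is_i$. They are unique up to scaling and depend smoothly on parameters~\cite{CFL}.

Given a heteroclinic orbit, tilt $\Gamma$ at two consecutive vertices that are visited once, by variations supported away from $q$, $q'$ and the other vertices. Each tilt changes the outgoing direction arbitrarily to first order. A change of direction moves the next vertex, with invertible derivative, so the two tilts together give all four directions in phase space. They move the later points of $W^u(\zeta)$ with given coordinates $s$ in all these directions, and leave $W^s(\zeta')$ unchanged near those points.

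We apply parametric transversality to the $s$-plane and to each of its two axes. It shows that, generically, every heteroclinic point is transverse and has $s_1s_2\neq0$.

\emph{Step 4: the sequence.} Since $\log\lambda_2/\log\lambda_1$ is irrational, Sternberg's theorem for symplectic maps~\cite{BLW} gives smooth coordinates $(s,r)$ near $\zeta$ in which $T$ has its Birkhoff normal form
\[
(s_i,r_i)\mapsto(l_is_i,\;l_i^{-1}r_i),\qquad l_i=l_i(s_1r_1,s_2r_2),\qquad l_i(0,0)=\lambda_i .
\]
On $r=0$, these agree up to scaling with the coordinates of Step 3. Choose a heteroclinic point $(s^*,0)$ in this chart.

By the inclination lemma~\cite{PM}, the images under $T^m$ of a small disc in $\cN$ about $\zeta$ contain discs that converge in $C^1$ to a disc in $W^u(\zeta)$ about $(s^*,0)$. Likewise, the images under $T^{-m^2}$ of a small disc in $\cN$ about $\zeta'$ approach $W^s(\zeta')$. By transversality, for large $m$ these discs meet at points tending to $(s^*,0)$. We obtain orthogonal trajectories $\gamma_m$, from $p_m$ to $p_m'$, whose first $m$ iterates of $T$ stay in the chart and whose last $m^2-O(1)$ iterates stay near $\zeta'$.

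For large $m$ they are primitive. A second normal reflection in the initial or final part would produce another periodic orbit that stays near the hyperbolic one, which is impossible. The middle part converges to a piece of the heteroclinic orbit, which has no normal reflection.

By Step 1, $s_1$ and $s_2$ restrict to smooth coordinates on $\cN\simeq\Gamma$ near $q$. The products $s_ir_i$ are conserved and tend to zero, and $s_1^*s_2^*\ne0$. Hence
\begin{equation}\label{eqn:rates}
\frac1m\log|s_i(p_m)|\to-\log\lambda_i,\qquad 0<|p_m'-q'|\le Ce^{-cm^2}.
\end{equation}
This gives the rates in (C6). Finally, suppose that an analytic arc contains infinitely many $p_m$, and consider a point where their parameters accumulate. At least one of $s_1,s_2$ vanishes there to finite order along the arc. The ratio $\log|s_2|/\log|s_1|$ then has a rational or infinite limit along these points, which contradicts (\ref{eqn:rates}).
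\end{proof}

Combining these lemmas with Theorem~\ref{thm:unique} gives our main result.

\begin{theorem}\label{thm:main}
Fix $\tau>0$ and $\mu_r>0$. There is a dense $G_\delta$ subset of $\cK_\tau$, consisting of admissible shapes, such that each of its members $B$ has the following property for every $\sigma_*>0$.

Let $(\tilde B,\tilde\sigma_*,\tilde\mu_r)$ be any admissible, analytic, strictly convex object. Suppose that
\[
\tilde\cM(\omega)=Q\cM(\omega)Q^T
\]
for one orthogonal matrix $Q$ and all $\omega$ in a set with an accumulation point in $(0,\infty)$. Then
\[
\tilde B=\pm QB+z\ \text{ for some }z\in\bbR^3,\qquad\tilde\sigma_*=\sigma_*,\qquad\tilde\mu_r=\mu_r .
\]
\end{theorem}
\begin{proof}
Conditions (C1)--(C6) do not involve $\sigma_*$, and they are generic by Lemmas~\ref{lemma:gen1}--\ref{lemma:gen3}. Apply Theorem~\ref{thm:unique} to $B$ and $Q^T\tilde B$.
\end{proof}

\begin{remark}
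The sign cannot be removed, since $B$ and $-B$ always have the same MPT. When the orientation of a hidden object is unknown, this means that it cannot be distinguished from its mirror image.
\end{remark}

\section{Conclusion}

We have shown that the MPT spectral signature determines a generic homogeneous, analytic, strictly convex object, together with its conductivity and permeability, among all admissible objects of that kind. Only translation and point inversion remain undetermined. Within this class, the rank two tensor on one frequency band therefore suffices for identification in principle, without tensors of higher rank.

The result concerns exact data and uses analytic continuation in both frequency and space, so it provides no stability estimate. The proof uses the full tensor in a fixed frame, and makes no claim about features formed separately at each frequency. It does not cover objects that are non-convex, inhomogeneous or merely smooth, nor comparison objects that fail (C1) or (C2), such as a ball.

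\begin{thebibliography}{99}
\bibitem{ACCGV} H. Ammari, J. Chen, Z. Chen, J. Garnier and D. Volkov. Target detection and characterization from electromagnetic induction data. \emph{J. Math. Pures Appl.} 101 (2014).
\bibitem{AC} H. Ammari and M.J. Colbrook. On the planar Neumann--Poincar\'e inverse spectral problem. arXiv:2610.29661.
\bibitem{AK} H. Ammari and H. Kang. \emph{Polarization and Moment Tensors}. Springer, 2007.
\bibitem{BFLS} I. Baldom\'a, A. Florio, M. Leguil and T.M. Seara. Chaoticity of generic analytic convex billiards. arXiv:2605.19897.
\bibitem{BLW} A. Banyaga, R. de la Llave and C.E. Wayne. Cohomology equations near hyperbolic points and geometric versions of Sternberg linearization theorem. \emph{J. Geom. Anal.} 6 (1996).
\bibitem{BDLGT} M. Bessa, G. Del Magno, J. Lopes Dias, J.P. Gaiv\~ao and M.J. Torres. Billiards in generic convex bodies have positive topological entropy. arXiv:2201.01362.
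\bibitem{BDR} S. Bolotin, A. Delshams and R. Ram\'irez-Ros. Persistence of homoclinic orbits for billiards and twist maps. \emph{Nonlinearity} 17 (2004).
\bibitem{BT} H.W. Broer and F.M. Tangerman. From a differentiable to a real analytic perturbation theory, applications to the Kupka Smale theorems. \emph{Ergodic Theory Dynam. Systems} 6 (1986).
\bibitem{CFL} X. Cabr\'e, E. Fontich and R. de la Llave. The parameterization method for invariant manifolds I, II. \emph{Indiana Univ. Math. J.} 52 (2003).
\bibitem{DKL} J. De Simoi, V. Kaloshin and M. Leguil. Marked length spectral determination of analytic chaotic billiards with axial symmetries. \emph{Invent. Math.} 233 (2023).
\bibitem{GM} V. Guillemin and R. Melrose. The Poisson summation formula for manifolds with boundary. \emph{Adv. Math.} 32 (1979).
\bibitem{HaZ} A. Hassell and S. Zelditch. Quantum ergodicity of boundary values of eigenfunctions. \emph{Comm. Math. Phys.} 248 (2004).
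\bibitem{HeZ} H. Hezari and S. Zelditch. Inverse spectral problem for analytic $(\mathbb{Z}/2\mathbb{Z})^n$-symmetric domains in $\bbR^n$. \emph{Geom. Funct. Anal.} 20 (2010).
\bibitem{HST} T. Hu, J. Shi and Q. Tang. Strictly convex Steklov-isospectral plane domains. arXiv:2608.10557.
\bibitem{KM} H. Kang and G.W. Milton. Solutions to the P\'olya--Szeg\H{o} conjecture and the weak Eshelby conjecture. \emph{Arch. Ration. Mech. Anal.} 188 (2008).
\bibitem{KN} S. Kobayashi and K. Nomizu. \emph{Foundations of Differential Geometry}, Vol.~I. Interscience, 1963.
\bibitem{LU} M. Lassas and G. Uhlmann. On determining a Riemannian manifold from the Dirichlet-to-Neumann map. \emph{Ann. Sci. \'Ecole Norm. Sup.} 34 (2001).
\bibitem{LL15} P.D. Ledger and W.R.B. Lionheart. Characterizing the shape and material properties of hidden targets from magnetic induction data. \emph{IMA J. Appl. Math.} 80 (2015).
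\bibitem{LL20} P.D. Ledger and W.R.B. Lionheart. The spectral properties of the magnetic polarizability tensor for metallic object characterisation. \emph{Math. Methods Appl. Sci.} 43 (2020).
\bibitem{LLE} P.D. Ledger, W.R.B. Lionheart and J. Elgy. How far are two symmetric matrices from commuting? With an application to object characterisation and identification in metal detection. arXiv:2502.13038.
\bibitem{LWAL} P.D. Ledger, B.A. Wilson, A.A.S. Amad and W.R.B. Lionheart. Identification of metallic objects using spectral MPT signatures: object characterisation and invariants. arXiv:2012.10376.
\bibitem{LLM} K.H. Lee, G. Liu and H.F. Morrison. A new approach to modeling the electromagnetic response of conductive media. \emph{Geophysics} 54 (1989).
\bibitem{Mo} C.B. Morrey. \emph{Multiple Integrals in the Calculus of Variations}. Springer, 1966.
\bibitem{PM} J. Palis and W. de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
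\bibitem{PS} V. Petkov and L. Stoyanov. \emph{Geometry of Reflecting Rays and Inverse Spectral Problems}. Wiley, 1992.
\bibitem{Sp} M. Spivak. \emph{A Comprehensive Introduction to Differential Geometry}, Vol.~V. Publish or Perish, 1979.
\bibitem{WLL} B.A. Wilson, P.D. Ledger and W.R.B. Lionheart. Identification of metallic objects using spectral magnetic polarizability tensor signatures: object classification. arXiv:2110.06624.
\bibitem{Z} S. Zelditch. Inverse spectral problem for analytic domains, II: $\mathbb{Z}_2$-symmetric domains. \emph{Ann. of Math.} 170 (2009).
\end{thebibliography}
\end{document}
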